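\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\av}{avg}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcounter{algo}
\newcommand{\algo}[3]{\par\bigskip\noindent\refstepcounter{algo}\label{#1}%
\fbox{\begin{minipage}{0.97\linewidth}{\bf Algorithm \thealgo. #2}#3\end{minipage}}\par\bigskip}

\begin{document}

\title{A Lazy Inexact Spingarn's Partial Inverse Method\\ with an Optimal Number of Resolvent Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Spingarn's problem for an arbitrary closed subspace and a product of $m\geq1$ maximal monotone
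operators whose resolvents are evaluated with a fixed relative error. We give a deterministic partial inverse
method that brings the residual of \emph{every} block below $\delta$ with $\OO(m+d_1/\delta)$ evaluations
\emph{in total}, where $d_1$ is the blockwise $\ell_1$-distance from the starting point to the solution set.
A matching lower bound is proved. Methods that evaluate all the resolvents at each iteration, accelerated or
not, need $\Omega(m\,d_1/\delta)$ evaluations in the worst case. The enlargement tolerance costs only an
additive logarithmic term. As an application, the number of evaluations in Spingarn's operator splitting
drops from order $m^{3/2}$ to order $m$ at fixed accuracy.
\end{abstract}

\section{Introduction}

Spingarn's partial inverse method~\cite{Sp} seeks a pair $(x,u)$ in the graph of a maximal monotone operator
$T$ with $x$ in a closed subspace $V$ and $u$ in $V^\perp$. Its main use is decomposition, where
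$T=T_1\times\dots\times T_m$ and an iteration evaluates the $m$ resolvents separately. Costa Lima and Marques
Alves~\cite{CM} analyzed a version with relative errors by means of the hybrid proximal extragradient (HPE)
framework~\cite{SS,MS}. Their main result \cite[Theorems 3.1 and 3.2]{CM} is that Euclidean residual $\rho$
and enlargement $\epsilon$ are reached in $\OO(1+d_0/\rho+d_0^2/\epsilon)$ iterations, where $d_0$ is the
Euclidean distance to the solution set. For a product operator this amounts to
\begin{equation}\label{eq:old}
\OO\left(m+\frac{m\,d_0}{\rho}+\frac{m\,d_0^2}{\epsilon}\right)
\end{equation}
evaluations of individual resolvents.

Later work improves the last term. The regularized HPE method~\cite{AMS} removes it at the price of a
logarithmic factor. With exact resolvents, Halpern's iteration and the accelerated proximal point
method~\cite{Li,Ki} need $\OO(1+d_0/\rho)$ iterations and no enlargement; see \cite{Ya} for a recent inexact
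version. When $T$ is a single black box, the order $d_0/\rho$ is optimal~\cite{PR}. All these results leave
the term $m\,d_0/\rho$ in place. There are also methods that activate only some blocks at each iteration,
either randomly~\cite{CP} or deterministically~\cite{CE}, and rates for projective splitting are given
in~\cite{JE}. We know of no deterministic method of this kind with a better worst-case bound for general
monotone operators.

In this paper we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\OO\left(m+\frac{\sqrt m\,d_1}{\rho}+m\log_+\frac{\rho^2}{\epsilon}\right),
\qquad\mbox{where}\quad d_0\leq d_1\leq\sqrt m\,d_0 .
\end{equation}
The middle term is never larger than $m\,d_0/\rho$ and can be smaller by a factor $\sqrt m$. The conclusion
is also stronger: each single block has residual at most $\delta=\rho/\sqrt m$. For this blockwise criterion
the leading term is $d_1/\delta$, whereas the results above give $m\,d_0/\delta$, so the gain always lies
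between $\sqrt m$ and $m$. We prove that the bound is optimal among deterministic methods for every
$\ell_p$-norm of the residual, apart from the additive logarithmic term. The method uses unit stepsizes and
is not told which blocks deserve attention.

The quantity we optimize is the number of resolvent evaluations. The number of projections onto $V$ obeys the
same bound \eqref{eq:new}, so it may be larger than in~\cite{CM}. Our numerical constants are large, and we
make no claim about practical performance. For $m=1$ the order $d_0/\rho$ is the known one; the contribution
is the dependence on the blocks.

Several ingredients are borrowed. The basic update is Nesterov's dual averaging~\cite{Ne09}. Querying
different components at different rates is the idea of gradient sliding~\cite{La}, and keeping an answer until
the iterate has moved far enough is the idea of lazy aggregation~\cite{Ch}. An $\ell_1$-penalty keeps the
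computation local, as in~\cite{Fo}. The final stage resembles recursive regularization~\cite{Al}, and the
lower bound uses a resisting oracle in the manner of~\cite{NY,WS}. What we add is a mirror map and a refresh
rule under which the evaluations are paid for by the quantities that monotonicity already controls.

\medskip\noindent
{\bf Contents.} Section~\ref{sec:back} fixes the notation and describes the inexact evaluations.
Section~\ref{sec:main} contains the method, its complexity and the lower bound. Section~\ref{sec:app} treats
sums of monotone operators and composite convex optimization.

\section{Background and Notation}\label{sec:back}

Subsection~\ref{sec:gen} collects facts about enlargements. Subsection~\ref{sec:res} defines our unit of cost
and shows how relative accuracy is turned into absolute accuracy.

\subsection{General Results and Notation}\label{sec:gen}

Let $\HH=\HH_1\times\dots\times\HH_m$ be a product of real Hilbert spaces. The norm of each factor is written
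$|\cdot|$. For $z\in\HH$ and $p\in[1,\infty]$, $\norm{z}_p$ is the $\ell_p$-norm of $(|z_1|,\dots,|z_m|)$, and
$\norm{z}=\norm{z}_2$. We put $\log_+t=\log\max\{t,1\}$.

For a maximal monotone operator $A$ with graph $G(A)$ and for $\varepsilon\geq0$, the inclusion
$u\in A^\varepsilon(x)$ means that $\inner{x-x'}{u-u'}\geq-\varepsilon$ for all $(x',u')\in G(A)$. We then call
$c=(x,u,\varepsilon)$ a \emph{triple} of $A$. One has $A^0=A$, and
$\partial_\varepsilon f\subset(\partial f)^\varepsilon$ for proper closed convex $f$. We need the
transportation formula.

\begin{theorem}[{\cite[Theorem 2.3]{BSSv}; see also \cite[Section 2.1]{CM}}]\label{th:tf}
Let $c_k=(x_k,u_k,\varepsilon_k)$ be finitely many triples of $A$, and let $\theta_k\geq0$ have sum one. Put
\[
x^a=\sum_k\theta_kx_k,\qquad u^a=\sum_k\theta_ku_k,\qquad
\varepsilon^a=\sum_k\theta_k\big[\varepsilon_k+\inner{x_k-x^a}{u_k-u^a}\big].
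\]
Then $\varepsilon^a\geq0$ and $u^a\in A^{\varepsilon^a}(x^a)$. If $f$ is proper, closed and convex and
$u_k\in\partial_{\varepsilon_k}f(x_k)$ for all $k$, then $u^a\in\partial_{\varepsilon^a}f(x^a)$.
\end{theorem}

We denote this triple by $\sum_k\theta_kc_k$. The last entry of $\theta c+(1-\theta)c'$ is
\begin{equation}\label{eq:mix}
\theta\varepsilon+(1-\theta)\varepsilon'+\theta(1-\theta)\inner{x-x'}{u-u'} .
\end{equation}
Since it is nonnegative for $\theta=1/2$, any two triples satisfy
\begin{equation}\label{eq:two}
\inner{x-x'}{u-u'}\geq-2(\varepsilon+\varepsilon').
\end{equation}

From now on $T=T_1\times\dots\times T_m$, where each $T_i:\HH_i\tos\HH_i$ is maximal monotone, and $V$ is a
closed subspace of $\HH$. The case $m=1$ is that of an arbitrary maximal monotone operator. By a triple of $T$
we mean $c=(x,u,\varepsilon)\in\HH\times\HH\times\R^m_+$ such that each $c_i=(x_i,u_i,\varepsilon_i)$ is a
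triple of $T_i$. This implies $u\in T^{\norm{\varepsilon}_1}(x)$. Convex combinations are formed block by
block. To a pair or triple we attach the vectors
\begin{equation}\label{eq:yv}
y=x+u,\qquad v=P_Vu+P_{V^\perp}x,
\end{equation}
which carry the same sub- and superscripts as the triple. We call $v$ the \emph{residual}. When $u\in T(x)$,
it is a value of the partial inverse $T_V$ at $y-v=P_Vx+P_{V^\perp}u$. Orthogonal decomposition gives
\begin{gather}
x-v\in V,\qquad u-v\in V^\perp,\qquad
\norm{v}^2=\norm{x-P_Vx}^2+\norm{u-P_{V^\perp}u}^2,\label{eq:v}\\
\inner{x-x'}{u-u'}=\inner{y-y'}{v-v'}-\norm{v-v'}^2 .\label{eq:id}
\end{gather}

\subsection{On Inexact Evaluations of the Resolvent}\label{sec:res}

Fix $\sigma\in[0,1[$ and let $\kappa=(1-\sigma^2)/2$. A \emph{call} to $T_i$ at $(a,b)\in\HH_i\times\HH_i$
returns a triple $(x,u,\varepsilon)$ of $T_i$ such that
\begin{equation}\label{eq:call}
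|x+u-a-b|^2+2\varepsilon\leq\sigma^2\big(|x-a|^2+|u-b|^2\big).
\end{equation}
Any triple satisfying \eqref{eq:call} may be returned. For $\sigma=0$ a call is an evaluation of
$J_i=(T_i+I)^{-1}$ at $a+b$. Condition \eqref{eq:call} is the error criterion of~\cite{SS01,BSSc}. It is
implied by the blockwise criterion of \cite[Algorithm 4]{CM} and, for $m=1$, by those of
\cite[Algorithms 2 and 3]{CM}.

\algo{al:res}{The procedure $\Res_i(a,y,t)$, for $a,y\in\HH_i$ and $t>0$}{
\begin{itemize}
\item[(1)] Call $T_i$ at $(a,y-a)$ to obtain $(x,u,\varepsilon)$. Put $\xi=x-a$ and $\omega=u-(y-a)$.
\item[(2)] If $|\xi|^2+|\omega|^2\leq t/2$, return $(x,u,\varepsilon)$. Otherwise replace $a$ by
$a+\kappa(\xi-\omega)$ and repeat.
\end{itemize}}

\begin{lemma}\label{lm:res}
Algorithm~\ref{al:res} returns a triple with $|x+u-y|^2\leq t$ and $\varepsilon\leq t$ after at most
$C_\sigma\big(1+\log_+(|J_iy-a|^2/t)\big)$ calls, where $C_\sigma$ depends only on $\sigma$. Moreover, every
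triple $(x',u',\varepsilon')$ of $T_i$ satisfies
\begin{equation}\label{eq:warm}
|J_iy-x'|^2\leq|y-x'-u'|^2+2\varepsilon'.
\end{equation}
\end{lemma}

\begin{proof}
Put $h^2=|\xi|^2+|\omega|^2$ and $\Delta=J_iy-a$. Condition \eqref{eq:call} reads
$\inner{\xi}{\omega}+\varepsilon\leq-\kappa h^2$. As $(J_iy,y-J_iy)\in G(T_i)$, we have
$\inner{\xi-\Delta}{\omega+\Delta}\geq-\varepsilon$. Hence
\[
\inner{\xi-\omega}{\Delta}\geq|\Delta|^2+\kappa h^2\geq|\Delta|^2+\frac\kappa2|\xi-\omega|^2 .
\]
It follows that $h\leq\sqrt2|\Delta|/\kappa$ and
$|\Delta-\kappa(\xi-\omega)|^2\leq(1-2\kappa)|\Delta|^2=\sigma^2|\Delta|^2$. This gives the number of calls.
At termination $|\xi+\omega|^2\leq2h^2\leq t$ and $\varepsilon\leq h^2/2\leq t$. Finally, for
$\Delta'=J_iy-x'$ the definition of a triple gives $|\Delta'|^2\leq\inner{\Delta'}{y-x'-u'}+\varepsilon'$,
which implies \eqref{eq:warm}.
\end{proof}

For $a,b\in\HH$ and $t>0$, working \emph{in the frame} $(a,b,t)$ means applying the change of variables
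\[
(x,u,\varepsilon)\mapsto\big((x-a)/t,\;(u-b)/t,\;\varepsilon/t^2\big).
\]
It turns $T$ into another product of maximal monotone operators, triples into triples, and calls into calls.
The subspace $V$ is left unchanged.

\section{A Lazy Inexact Spingarn's Partial Inverse Method}\label{sec:main}

The problem of this section is to find $x,u\in\HH$ with
\begin{equation}\label{eq:P}
x\in V,\qquad u\in V^\perp,\qquad u\in T(x).
\end{equation}
Its solution set is closed and convex, and we assume that it is nonempty. Given a starting pair
$(x^\circ,u^\circ)\in V\times V^\perp$ and a solution $(x^*,u^*)$, let
$r_i=(|x_i^*-x_i^\circ|^2+|u_i^*-u_i^\circ|^2)^{1/2}$. Minimizing over all solutions, define
\[
d_0=\min\Big(\sum_{i=1}^mr_i^2\Big)^{1/2},\qquad d_1=\min\sum_{i=1}^mr_i .
\]
Then $d_0$ is the distance $d_{0,V}$ of~\cite{CM}, and $d_0\leq d_1\leq\sqrt m\,d_0$. For tolerances
$\delta,\epsilon>0$ we look for a triple of $T$ such that
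\begin{equation}\label{eq:tc}
\norm{v}_\infty\leq\delta,\qquad\norm{\varepsilon}_1\leq\epsilon .
\end{equation}
By \eqref{eq:v}, the pair $(x-v,u-v)$ then lies in $V\times V^\perp$, and it differs from $(x,u)$ by at most
$\delta$ in each block of each variable.

The method consists of cycles. They use a numerical constant $\eta\in\,]0,1/4]$, which is fixed in the proof
of Proposition~\ref{pr:cycle}. For a parameter $N\geq1$ put $L=N/\eta$ and
\begin{equation}\label{eq:psi}
\psi(t)=\eta\big(2-(1+t)^{-1/4}\big)+\frac tL\quad(t\geq0),\qquad
\beta(\zeta)=\sum_{i=1}^m\int_0^{|\zeta_i|}\psi(t)\,dt .
\end{equation}
The function $\beta$ is $(1/L)$-strongly convex. Its conjugate $M(w)=\sum_iM_i(w_i)$ therefore has an
$L$-Lipschitz gradient, and $M\geq M(0)=0$. The vector $\zeta=\nabla M(w)$ is given by
\begin{equation}\label{eq:grad}
\zeta_i=0\quad\mbox{if }|w_i|\leq\eta,\qquad
\zeta_i=\psi^{-1}(|w_i|)\,\frac{w_i}{|w_i|}\quad\mbox{otherwise}.
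\end{equation}
During a cycle, block $i$ stores a vector $q_i$ and a triple $\hat c_i=(\hat x_i,\hat u_i,\hat\varepsilon_i)$
of $T_i$.

\algo{al:cycle}{A cycle with parameter $N$, started from a triple $c^0$ of $T$}{
\begin{itemize}
\item[(0)] Let $K=\lceil N/\eta^4\rceil$, $w_0=0$ and $k=0$. For each $i$ let $q_i=0$. Let $\hat c_i=c_i^0$
if $\varepsilon_i^0\leq\eta^6$, and $\hat c_i=\Res_i(x_i^0,y_i^0,\eta^6)$ otherwise.
\item[(1)] Let $\zeta_k=\nabla M(w_k)$ and $z_k=y^0+\zeta_k$. For each $i$, with $\alpha=|\zeta_{k,i}|$ and
$\ell=|q_i|$:
\begin{itemize}
\item[(a)] if $|\alpha-(1-\eta)\ell|>\eta\ell+\eta^3$, set $q_i\leftarrow\zeta_{k,i}/(1-\eta)$;
\item[(b)] otherwise, if $\alpha>0$ and $|q_i-\ell\zeta_{k,i}/\alpha|>\eta^3\sqrt{1+\ell}$, set
$q_i\leftarrow\ell\zeta_{k,i}/\alpha$.
\end{itemize}
If $q_i$ has changed, set $\hat c_i\leftarrow\Res_i\big(\hat x_i,\;y_i^0+q_i,\;\eta^6(1+|q_i|)\big)$.
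\item[(2)] For each $i$ let $c_{k,i}=\theta\hat c_i+(1-\theta)c_i^0$, where $\theta$ is the point of
$[1-2\eta,1]$ nearest to $|\zeta_{k,i}|/|q_i|$, and $\theta=1$ if $q_i=0$.
\item[(3)] Let $g_{k,i}=z_{k,i}/|z_{k,i}|$, with $g_{k,i}=0$ if $z_{k,i}=0$, and put
\[
v_k=P_Vu_k+P_{V^\perp}x_k,\qquad f_k=v_k+g_k,\qquad w_{k+1}=w_k-f_k/K .
\]
Increase $k$ by one. If $k<K$, go to step 1. Otherwise return $c^a=\frac1K\sum_{j=0}^{K-1}c_j$.
\end{itemize}}

\noindent
\emph{Remarks.} 1) Spingarn's method evaluates all the resolvents at $z_k$ and sets $z_{k+1}=z_k-v_k$. Here
the step passes through $\nabla M$, so blocks far from $y^0$ move fast and the others move slowly.
2) The vector $g_k$ is a subgradient of $\norm{\cdot}_1$ at $z_k$. It keeps the number of fast blocks small.
3) Test (b) reacts to small changes in the direction of $\zeta_{k,i}$, but test (a) tolerates a fixed relative
change in its length. Step 2 covers the intermediate lengths by interpolating with $c^0$, at no cost in calls.
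The error this creates is controlled by the residual of $c^0$, which is why the accuracy is increased
gradually below.

\algo{al:main}{A lazy inexact partial inverse method for (\ref{eq:P})}{
\begin{itemize}
\item[(0)] Given $\delta,\epsilon>0$ and $R\geq d_1$, let $\bar\delta=\delta/4$ and let $\bar N$ be the least
power of two with $\bar N\geq m+2R/\bar\delta$. Let
$c_i=\Res_i(x_i^\circ,x_i^\circ+u_i^\circ,\eta^6\bar\delta^2)$ for each $i$, and let $\bar y=x+u$ for this
triple.
\item[(1)] For $N=1,2,4,\dots,\bar N$, replace $c$ by the result of a cycle with parameter $N$, started from
$c$ and run in the frame $(P_V\bar y,\,P_{V^\perp}\bar y,\,\bar N\bar\delta/N)$.
\item[(2)] For $j=1,2,\dots$, as long as $c=(x,u,\varepsilon)$ has $\norm{\varepsilon}_1>\epsilon$, replace
$c$ by the result of a cycle with parameter $N_j=\max\{2^{-j}\bar N,m\}$, started from $c$ and run in the
frame $(x,u,2^{-j}\bar\delta)$. Then return $c$.
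\end{itemize}}

Our main result is the following. Its proof occupies Subsection~\ref{sec:pf}.

\begin{theorem}\label{th:main}
Let $\sigma\in[0,1[$, $\delta,\epsilon>0$ and $R\geq d_1$. Algorithm~\ref{al:main} returns a triple of $T$
satisfying \eqref{eq:tc}. The total number of calls to $T_1,\dots,T_m$ and the number of projections onto $V$
are both
\begin{equation}\label{eq:main}
\OO\left(m+\frac R\delta+m\log_+\frac{m\delta^2}{\epsilon}\right),
\end{equation}
with a constant that depends only on $\sigma$.
\end{theorem}

The bound $R$ need not be known. One may try $\bar N=2^j\geq m$ in increasing order, abandon step 1 when it
exceeds the $\OO(\bar N)$ calls allowed by Proposition~\ref{pr:count}, and accept its output when
\eqref{eq:stage} below holds. The analysis of step 2 uses nothing else. This yields \eqref{eq:main} with
$R=d_1$.

For other norms of the residual, including the one used in~\cite{CM}, we obtain the next statement.

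\begin{theorem}[Complexity]\label{th:cx}
Let $\rho,\epsilon>0$ and $R\geq d_1$. The following hold, with constants that depend only on $\sigma$.
\begin{itemize}
\item[\emph{(a)}] For every $p\in[1,\infty]$, a triple with $\norm v_p\leq\rho$ and
$\norm\varepsilon_1\leq\epsilon$ is found with
\[
\OO\left(m+\frac{m^{1/p}R}{\rho}+m\log_+\frac{m^{1-2/p}\rho^2}{\epsilon}\right)
\]
calls. For $p=2$ it satisfies $u\in T^\epsilon(x)$ and
$\max\{\norm{x-P_Vx},\norm{u-P_{V^\perp}u}\}\leq\rho$.
\item[\emph{(b)}] If $\sigma=0$, a pair with $u\in T(x)$ and $\norm v\leq\rho$ is found with
$\OO(m+\sqrt mR/\rho)$ calls.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), take $\delta=m^{-1/p}\rho$ in Theorem~\ref{th:main} and use \eqref{eq:v}. For (b), apply (a) with
$p=2$ and tolerances $\rho/2$ and $\rho^2/4$, and then call each $T_i$ at $(x_i,u_i)$. The answers form a point
$(x+\Delta,u-\Delta)\in G(T)$, and $\norm\Delta^2\leq\norm\varepsilon_1\leq\rho^2/4$ by the definition of a
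triple. The residual changes by $(P_{V^\perp}-P_V)\Delta$, whose norm is $\norm\Delta$.
\end{proof}

The first two terms in (a) cannot be improved, even with exact resolvents and free stepsizes. This is proved
in Subsection~\ref{sec:low}.

\begin{theorem}[Lower bound]\label{th:low}
Let $m\geq2$, $\HH_i=\ell^2$, $p\in[1,\infty]$ and $R,\rho>0$. Consider a deterministic method that knows $V$
and accesses $T$ by evaluating $(\lambda T_i+I)^{-1}y$ for $i$, $y$ and $\lambda>0$ of its choice. Suppose that
it returns a triple with $\norm v_p\leq\rho$ on every instance with $x^\circ=u^\circ=0$ and $d_1\leq R$. Then
on some such instance it makes at least $(m+m^{1/p}R/\rho)/96$ evaluations.
\end{theorem}

Take $m=2$ in Theorem~\ref{th:low} and append zero operators. It follows that a deterministic method that
evaluates every resolvent once per iteration needs $\Omega(R/\rho)$ iterations, and hence $\Omega(mR/\rho)$
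evaluations. For $p=\infty$ this is $m$ times the leading term in Theorem~\ref{th:cx}(a).

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:pf}

We first study one cycle, in its own frame, under the following hypotheses.
\begin{itemize}
\item[(H1)] Some triple $c^*$ of $T$ has $v^*=0$, $\norm{y^*}_1\leq N$ and $\norm{\varepsilon^*}_1\leq N$.
\item[(H2)] $\norm{v^0}_\infty\leq4$, $\norm{y^0}_1\leq5N$ and $\norm{\varepsilon^0}_1\leq N$.
\item[(H3)] There is a set $S^0$ of at most $4N/\eta^2$ indices such that $y_i^0=0$ and
$\varepsilon_i^0\leq\eta^6\min\{1,N/m\}$ for all $i\notin S^0$.
\end{itemize}
Let $S$ be the union of $S^0$ and the set of indices $i$ with $|w_{k,i}|>\eta$ for some $k\leq K$. If
$i\notin S$, then $\zeta_{k,i}=z_{k,i}=g_{k,i}=0$ throughout, $T_i$ is never called, and
$c_{k,i}=c_i^a=c_i^0$.

We write $\av$ for the mean over $k=0,\dots,K-1$ and mark means by the superscript $a$. Let $\ell_{k,i}$ and
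$\hat\varepsilon_{k,i}$ be the values of $|q_i|$ and $\hat\varepsilon_i$ after step 1 of iteration $k$.

\begin{proposition}\label{pr:cycle}
There is a numerical constant $\eta\in\,]0,1/4]$ for which \emph{(H1)--(H3)} imply
\begin{equation}\label{eq:out}
\norm{v^a}_\infty\leq2,\qquad\norm{y^a}_1\leq5N,\qquad\norm{\varepsilon^a}_1\leq N/8,\qquad|S|\leq8N/\eta^2,
\end{equation}
and
\begin{equation}\label{eq:budget}
\av\sum_{i\in S}(1+\ell_{k,i})+\av\norm{f_k}^2+M(w_K)=\OO(N/\eta^2).
\end{equation}
\end{proposition}

\begin{proof}
In this proof the constants in $\OO(\cdot)$ are numerical and do not depend on $\eta$. Put
\[
X=N+\av\norm{z_k}_1+\av\norm{v_k}^2,\qquad e_k=y_k-z_k .
\]
By (H2), $\av\norm{\zeta_k}_1\leq5X$.

\smallskip
\emph{Step 1: the errors due to stored answers.}
Let $i\in S\setminus S^0$, and let $k$ be the first index with $|w_{k,i}|>\eta$. For $j<k$ we have
$g_{j,i}=0$, so $\eta<K^{-1}\sum_{j<k}|v_{j,i}|$. By the Cauchy--Schwarz inequality, block $i$ contributes
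more than $\eta^2$ to $\av\norm{v_k}^2$. Therefore
\begin{equation}\label{eq:S}
|S|\leq\frac{4N+\av\norm{v_k}^2}{\eta^2}\leq\frac{4X}{\eta^2},\qquad
\av\norm{f_k}^2\leq2\av\norm{v_k}^2+2|S|=\OO(X/\eta^2).
\end{equation}
Fix $k$ and $i$, and write $\alpha=|\zeta_{k,i}|$ and $\ell=\ell_{k,i}$. After step 1 of the cycle,
\begin{equation}\label{eq:level}
(1-2\eta)\ell-\eta^3\leq\alpha\leq\ell+\eta^3,\qquad\mbox{hence}\qquad1+\ell\leq2(1+\alpha).
\end{equation}
The weight $\theta$ in step 2 thus satisfies $|\theta\ell-\alpha|\leq\eta^3$. If $\alpha>0$, we also have
$|q_i-\ell\zeta_{k,i}/\alpha|\leq\eta^3\sqrt{1+\ell}$. In all cases
$|\theta q_i-\zeta_{k,i}|\leq2\eta^3\sqrt{1+\ell}$. Moreover,
\[
e_{k,i}=\theta(\hat x_i+\hat u_i-y_i^0-q_i)+(\theta q_i-\zeta_{k,i}).
\]
Lemma~\ref{lm:res} now gives $|e_{k,i}|\leq3\eta^3\sqrt{1+\ell}$ and
$\hat\varepsilon_{k,i}\leq\eta^6(1+\ell)$. For $i\notin S$ we have $e_{k,i}=0$ and
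$\hat\varepsilon_{k,i}\leq\eta^6N/m$. By \eqref{eq:S} and \eqref{eq:level},
\begin{equation}\label{eq:ell}
\av\sum_{i\in S}(1+\ell_{k,i})\leq2|S|+2\av\norm{\zeta_k}_1=\OO(X/\eta^2).
\end{equation}
Consequently
\begin{equation}\label{eq:err}
\av\norm{e_k}^2=\OO(\eta^4X),\qquad\av\norm{e_k}_1=\OO(\eta X),\qquad
\av\norm{\hat\varepsilon_k}_1=\OO(\eta^4X).
\end{equation}

\emph{Step 2: the dual averaging inequality.}
Since $\nabla M$ is $L$-Lipschitz,
\[
M(w_{k+1})\leq M(w_k)-\frac1K\inner{f_k}{\zeta_k}+\frac{L}{2K^2}\norm{f_k}^2 .
\]
Summing, and using $L/K\leq\eta^3$ and \eqref{eq:S}, we get
\begin{equation}\label{eq:da}
M(w_K)+\av\inner{f_k}{\zeta_k}\leq\OO(\eta X).
\end{equation}
As $w_K=-f^a$, Fenchel's inequality gives, for any $z\in\HH$,
\[
\av\inner{f_k}{z_k-z}=\av\inner{f_k}{\zeta_k}+\inner{w_K}{z-y^0}\leq\beta(z-y^0)+\OO(\eta X).
\]
By \eqref{eq:psi}, $\beta(\zeta)\leq2\eta\norm\zeta_1+\eta\norm\zeta_1^2/(2N)$. Hence
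\begin{equation}\label{eq:reg}
\av\inner{f_k}{z_k-z}\leq\OO(\eta X)\qquad\mbox{whenever }\norm z_1\leq5N .
\end{equation}

\emph{Step 3: the error due to interpolation.}
Put $\pi_{k,i}=\inner{x_{k,i}-x_i^0}{u_{k,i}-u_i^0}$. Then
$\pi_{k,i}=\theta^2\inner{\hat x_i-x_i^0}{\hat u_i-u_i^0}$, so \eqref{eq:two} gives
$\pi_{k,i}+2\hat\varepsilon_{k,i}+2\varepsilon_i^0\geq0$. Using \eqref{eq:mix} and
$(1-\theta)/\theta\leq4\eta$, we obtain
\[
\varepsilon_{k,i}=\theta\hat\varepsilon_{k,i}+(1-\theta)\varepsilon_i^0+\frac{1-\theta}\theta\,\pi_{k,i}
\leq\hat\varepsilon_{k,i}+2\eta\varepsilon_i^0
+4\eta\big(\pi_{k,i}+2\hat\varepsilon_{k,i}+2\varepsilon_i^0\big).
\]
The coefficient of $\pi_{k,i}$ is now the same in all blocks, so we may use \eqref{eq:id}. Together with
$\norm{g_k+v^0}_\infty\leq5$ it gives
\[
\sum_{i=1}^m\pi_{k,i}=\inner{\zeta_k+e_k}{v_k-v^0}-\norm{v_k-v^0}^2
\leq\inner{f_k}{\zeta_k}+5\norm{\zeta_k}_1+\tfrac14\norm{e_k}^2 .
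\]
By \eqref{eq:err} and \eqref{eq:da}, the mean of the right-hand side is at most $\OO(X)$. Thus
\begin{equation}\label{eq:eps}
\av\norm{\varepsilon_k}_1=\OO(\eta X).
\end{equation}

\emph{Step 4: a bound on $X$.}
Apply \eqref{eq:two} and \eqref{eq:id} to $c_k$ and $c^*$. Since
$\inner{g_k}{z_k-y^*}\geq\norm{z_k}_1-N$, we get
\begin{align*}
\norm{v_k}^2&\leq\inner{v_k}{z_k+e_k-y^*}+2\norm{\varepsilon_k}_1+2N\\
&\leq\inner{f_k}{z_k-y^*}-\norm{z_k}_1+\norm{e_k}\norm{v_k}+2\norm{\varepsilon_k}_1+3N .
\end{align*}
Taking means and using \eqref{eq:err}, \eqref{eq:reg} and \eqref{eq:eps} yields $X\leq4N+\OO(\eta X)$. If
$\eta$ is small enough, then $X\leq5N$, that is,
\begin{equation}\label{eq:X}
\av\norm{z_k}_1+\av\norm{v_k}^2\leq4N .
\end{equation}
In particular $|S|\leq8N/\eta^2$ by \eqref{eq:S}, and $\norm{y^a}_1\leq4N+\OO(\eta N)$ by \eqref{eq:err}.

\smallskip
\emph{Step 5: the output.}
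Let $\Gamma=\av\inner{f_k}{z_k-z^a}$. By Theorem~\ref{th:tf} and \eqref{eq:id},
\[
\norm{\varepsilon^a}_1=\av\Big[\norm{\varepsilon_k}_1+\inner{v_k}{z_k-z^a}
+\inner{e_k}{v_k-v^a}-\norm{v_k-v^a}^2\Big].
\]
The last two terms add up to at most $\norm{e_k}^2/4$. Also
$\av\inner{g_k}{z_k-z^a}\geq\av\norm{z_k}_1-\norm{z^a}_1\geq0$. Therefore
\begin{equation}\label{eq:gam}
0\leq\norm{\varepsilon^a}_1\leq\Gamma+\OO(\eta N).
\end{equation}
By \eqref{eq:X} we may take $z=z^a+h$ in \eqref{eq:reg} for any $h$ with $\norm h_1\leq N$. The supremum over
$h$ gives $\Gamma+N\norm{f^a}_\infty\leq\OO(\eta N)$. With \eqref{eq:gam}, this yields
\[
\norm{\varepsilon^a}_1+N\norm{f^a}_\infty=\OO(\eta N).
\]
We now fix $\eta$ so small that \eqref{eq:X} holds, $\norm{y^a}_1\leq5N$, and the last expression is at most
$N/8$. Since $v^a=f^a-g^a$ and $\norm{g^a}_\infty\leq1$, this proves \eqref{eq:out}.

Finally, $\av\inner{f_k}{\zeta_k}=\Gamma+\inner{f^a}{z^a-y^0}\geq-\OO(N)$, so \eqref{eq:da} gives
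$M(w_K)=\OO(N)$. Together with \eqref{eq:S} and \eqref{eq:ell}, this proves \eqref{eq:budget}.
\end{proof}

From here on $\eta$ is fixed, and $C$ denotes constants that depend only on $\sigma$.

\begin{proposition}\label{pr:count}
Under \emph{(H1)--(H3)}, a cycle makes at most $CN$ calls.
\end{proposition}

\begin{proof}
By Lemma~\ref{lm:res}, step 0 spends at most $C(1+\log(\varepsilon_i^0/\eta^6))\leq C\varepsilon_i^0$ calls on
a block with $\varepsilon_i^0>\eta^6$. This is at most $CN$ in total.

Fix $i\in S$ and drop it from the subscripts of $w_k$, $\zeta_k$, $\ell_k$ and $q$. Put $\alpha_k=|\zeta_k|$,
also for $k=K$, and
\[
\Pi_i(k',k)=\sum_{j=k'}^{k-1}\sqrt{1+\ell_j}\;|w_{j+1}-w_j| .
\]
Suppose that step 1 changes $q$, of length $\ell$, into $q^+$, of length $\ell^+$. The stored triple was
accurate for $q$ with tolerance $\eta^6(1+\ell)$. By Lemma~\ref{lm:res} and \eqref{eq:warm}, the change costs
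at most
\begin{equation}\label{eq:cost}
C\left(1+\log_+\frac{2|q^+-q|^2+4\eta^6(1+\ell)}{\eta^6(1+\ell^+)}\right)
\end{equation}
calls.

\smallskip
\emph{Changes of type (b).} Here $\ell^+=\ell>0$ and $|q^+-q|>\eta^3\sqrt{1+\ell}$, so \eqref{eq:cost} is at
most $C|q^+-q|/\sqrt{1+\ell}$. Let the change occur at iteration $k$, and let $k'$ be the iteration of the
previous change of either type. Then $q=\ell w_{k'}/|w_{k'}|$, $q^+=\ell w_k/|w_k|$ and $|w_k|>\eta$. Hence
$|q^+-q|\leq2\ell|w_k-w_{k'}|/\eta$. Since $\ell_j=\ell$ for $k'\leq j<k$, the cost is at most
$C\,\Pi_i(k',k)$. These ranges of $j$ are disjoint, so all changes of type (b) cost at most $C\,\Pi_i(0,K)$.

\smallskip
\emph{Changes of type (a).} Here \eqref{eq:cost} is at most $C\big((1+\ell)^{1/4}+(1+\ell^+)^{1/4}\big)$. It
suffices to bound the sum of $(1+\ell)^{1/4}$ over the successive lengths $\ell$ of $q$.

Let a length $\ell$ be set at iteration $k'$, with $k'=0$ for the initial length zero, and let it be abandoned
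at iteration $k$. Then $\alpha_{k'}=(1-\eta)\ell$ and $|\alpha_k-\alpha_{k'}|>\eta^3(1+\ell)$. By
\eqref{eq:grad}, $|w_j|\leq\psi(\alpha_j)$ for all $j$, with equality when $\alpha_j>0$. Hence
$|w_k-w_{k'}|\geq|\psi(\alpha_k)-\psi(\alpha_{k'})|$. Every $t\geq0$ within distance $\eta^3(1+\ell)$ of
$\alpha_{k'}$ has $1+t\leq2(1+\ell)$, and so $\psi'(t)\geq\frac\eta{10}(1+\ell)^{-5/4}$. It follows that
\begin{equation}\label{eq:rad}
\Pi_i(k',k)\geq\sqrt{1+\ell}\;|w_k-w_{k'}|\geq\frac{\eta^4}{10}(1+\ell)^{1/4}.
\end{equation}

It remains to treat the last length $\ell$. If the inequality in test (a) holds for $\alpha=\alpha_K$, then
\eqref{eq:rad} holds with $k=K$. Otherwise $1+\ell\leq2(1+\alpha_K)$, as in \eqref{eq:level}. Since $\psi'$ is
decreasing,
\[
M_i(w_K)=\int_0^{\alpha_K}\big(\psi(\alpha_K)-\psi(t)\big)\,dt
\geq\frac\eta8\,\alpha_K^2(1+\alpha_K)^{-5/4},
\]
and therefore $(1+\ell)^{1/4}\leq C(1+M_i(w_K))$.

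\smallskip
Adding these estimates, and restoring the block index, we see that step 1 makes at most
$C\big(1+\Pi_i(0,K)+M_i(w_{K,i})\big)$ calls to $T_i$ during the cycle. Moreover,
\[
\sum_{i\in S}\Pi_i(0,K)=\av\sum_{i\in S}\sqrt{1+\ell_{k,i}}\;|f_{k,i}|
\leq\av\sum_{i\in S}(1+\ell_{k,i})+\av\norm{f_k}^2 .
\]
The claim follows from \eqref{eq:out} and \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $(x^*,u^*)$ be a solution attaining $d_1$, and let $c^*=(x^*,u^*,0)$.

\smallskip
\emph{Step 0 of Algorithm~\ref{al:main}.} Since $J_i$ is nonexpansive and $J_iy_i^*=x_i^*$, we have
$|J_i(x_i^\circ+u_i^\circ)-x_i^\circ|\leq3r_i$. By Lemma~\ref{lm:res}, this step makes at most
$C\sum_i(1+r_i/\bar\delta)\leq C\bar N$ calls, and
\begin{equation}\label{eq:init}
\norm{y^*-\bar y}_1\leq\sqrt2\,d_1+m\bar\delta\leq\bar N\bar\delta,\qquad
\varepsilon_i\leq\eta^6\bar\delta^2\quad(i=1,\dots,m).
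\end{equation}

\emph{Step 1 of Algorithm~\ref{al:main}.} The frame used for the parameter $N$ replaces $y$ by $(y-\bar y)/t$
and $v$ by $v/t$, where $t=\bar N\bar\delta/N$. Thus (H1) holds in every cycle, by \eqref{eq:init}. A block
that is unchanged since step 0 has, in this frame, $y_i^0=0$ and
$\varepsilon_i^0\leq\eta^6(N/\bar N)^2\leq\eta^6\min\{1,N/m\}$.

For $N=1$, (H3) therefore holds with $S^0=\emptyset$, and we have $y^0=0$ and $\norm{\varepsilon^0}_1\leq1$.
By \eqref{eq:id} and the definition of a triple,
$\norm{v^0}^2\leq\inner{y^0-y^*}{v^0}+\norm{\varepsilon^0}_1\leq\norm{v^0}+1$. So $\norm{v^0}\leq2$, and (H2)
holds.

Passing from $N$ to $2N$ multiplies $y$ and $v$ by $2$ and $\varepsilon$ by $4$. Hence \eqref{eq:out} for one
cycle gives (H2) and (H3) for the next, with the old set $S$ as the new set $S^0$. By
Proposition~\ref{pr:count}, step 1 makes at most $C(1+2+\dots+\bar N)\leq C\bar N$ calls. In the original
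variables it ends with
\begin{equation}\label{eq:stage}
\norm v_\infty\leq2\bar\delta,\qquad\norm\varepsilon_1\leq\bar N\bar\delta^2/8 .
\end{equation}

\emph{Step 2 of Algorithm~\ref{al:main}.} Put $\delta_j=2^{-j}\bar\delta$ and $N_0=\bar N$. We show by
induction that $\norm\varepsilon_1\leq N_j\delta_j^2/8$ after $j$ cycles. For $j=0$ this is \eqref{eq:stage}.
Before cycle $j\geq1$ we have $\norm\varepsilon_1\leq N_{j-1}\delta_{j-1}^2/8\leq N_j\delta_j^2$. In the frame
of that cycle the current triple is thus $c^0=(0,0,\varepsilon^0)$ with $\norm{\varepsilon^0}_1\leq N_j$. Since
$N_j\geq m$, (H1)--(H3) hold with $c^*=c^0$ and $S^0=\{1,\dots,m\}$. Now \eqref{eq:out} completes the
induction. It also shows that cycle $j$ changes $v$ by at most $2\delta_j$ in $\norm\cdot_\infty$. Hence
$\norm v_\infty\leq4\bar\delta=\delta$ throughout step 2.

After $j$ cycles $\norm\varepsilon_1\leq4^{-j}\bar N\delta^2$. So step 2 stops after
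$j^*\leq1+\log(\bar N/m)+\log_+(m\delta^2/\epsilon)$ cycles, and
\[
\sum_{j=1}^{j^*}N_j\leq\bar N+mj^*\leq3\bar N+m\log_+\frac{m\delta^2}\epsilon .
\]
A cycle with parameter $N$ makes at most $CN$ calls and $CN$ projections, and $\bar N\leq2m+16R/\delta$. This
proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}\label{sec:low}

We use normal cone operators $\mathcal N_E$ of closed affine sets $E$. All their resolvents equal the
projection $P_E$. A triple $(x,u,\varepsilon)$ of $\mathcal N_E$ has $x\in E$, as one sees by testing against
$(P_Ex,\,t(x-P_Ex))$ with $t\to\infty$.

First let $V=\HH$ and $T_i=\mathcal N_{\{0\}}$ for all $i$. If some $T_i$ is never evaluated, the method gives
the same output when $T_i$ is replaced by $\mathcal N_{\{a\}}$ with $0<|a|\leq R$. That output would have both
$x_i=0$ and $x_i=a$. So at least $m$ evaluations are needed.

Next let $m'=\lfloor m/2\rfloor$ and $V=\{x:x_{2j-1}=x_{2j}\mbox{ for }j\leq m'\}$, and let $T_m=0$ if $m$ is
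odd. Fix an integer $n\geq1$ and put $\tau=R/(2m'\sqrt n)$. Each of the $m'$ pairs of blocks receives its own
orthonormal vectors $e_1,\dots,e_n$ and the operators $\mathcal N_E$ and $\mathcal N_{E'}$, where
\begin{align*}
E&=\{x:\inner x{e_1}=\tau,\ \inner x{e_l}=\inner x{e_{l+1}}\mbox{ for even }l<n\},\\
E'&=\{x:\inner x{e_l}=\inner x{e_{l+1}}\mbox{ for odd }l<n\}.
\end{align*}
The point $\tau\sum_le_l$ lies in $E\cap E'$. Taking $u^*=0$, we see that $d_1\leq R$.

Within each of the two sets the constraint normals are mutually orthogonal. Hence, if $y$ is orthogonal to
$e_l,\dots,e_n$, then $P_Ey$ and $P_{E'}y$ are determined by $y$ and $e_1,\dots,e_l$. We may therefore choose
$e_l$ at the $l$th evaluation of the pair, orthogonal to $e_1,\dots,e_{l-1}$ and to all points submitted to the
pair so far, including the current one. The answers are consistent with the instance finally obtained.

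Suppose that the method stops after fewer than $m'n/2$ evaluations. Then more than $m'/2$ pairs were evaluated
fewer than $n$ times. For each such pair, choose the remaining vectors $e_l$ orthogonal also to the two output
blocks $x$ and $x'$. These must lie in $E$ and $E'$. The sequence
$\inner x{e_1},\inner{x'}{e_2},\inner x{e_3},\dots$ starts at $\tau$, and its $n$th term is $0$. Its $l$th
increment has modulus $|\inner{x-x'}{e_l}|$. Thus $|x-x'|\geq\tau/\sqrt n$. By the first inclusion in
\eqref{eq:v}, one of the two corresponding blocks of $v$ has norm at least $\tau/(2\sqrt n)$. Since
$m'/2\geq m/6$,
\[
\rho\geq\norm v_p\geq\Big(\frac{m'}2\Big)^{1/p}\frac R{4m'n}\geq\frac{m^{1/p}R}{24m'n}.
\]
Put $Q=m^{1/p}R/\rho$. We have shown that $m'n/2$ evaluations are needed for every integer $n$ with
$1\leq n<Q/(24m')$. The worst-case number of evaluations is thus at least
$\max\{m,\,Q/48-m/4\}\geq(m+Q)/96$. \qed

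\section{Applications to Operator Splitting and Optimization}\label{sec:app}

Let $T_1,\dots,T_m$ be maximal monotone operators on one Hilbert space $\HH_0$, and consider the inclusion
\begin{equation}\label{eq:sum}
0\in\sum_{i=1}^mT_i(x).
\end{equation}
We start from $x^\circ\in\HH_0$ and from $u_1^\circ,\dots,u_m^\circ$ with sum zero. We assume that there are
$x^*$ and $u_i^*\in T_i(x^*)$ such that
\[
\sum_{i=1}^mu_i^*=0,\qquad|x^*-x^\circ|\leq D,\qquad\sum_{i=1}^m|u_i^*-u_i^\circ|\leq U .
\]
We keep the notion of approximate solution of \cite[Section 4]{CM}:
\begin{equation}\label{eq:tcs}
u_i\in T_i^{\varepsilon_i}(x_i),\qquad\Big|\sum_{i=1}^mu_i\Big|\leq\rho,\qquad
\max_{i,l}|x_i-x_l|\leq\delta,\qquad\sum_{i=1}^m\varepsilon_i\leq\epsilon .
\end{equation}
A call to $T_i$ \emph{with stepsize} $\lambda>0$ at $(a,b)$ returns a triple of $T_i$ such that
\begin{equation}\label{eq:calls}
|x-a+\lambda(u-b)|^2+2\lambda\varepsilon\leq\sigma^2\big(|x-a|^2+\lambda^2|u-b|^2\big).
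\end{equation}
The two theorems of this section are proved in Subsection~\ref{sec:pfa}.

\begin{theorem}[Complexity]\label{th:sum}
After a rescaling, Algorithm~\ref{al:main} finds a solution of \eqref{eq:tcs} with
\[
\OO\left(m\Big(1+\frac D\delta+\frac U\rho+\log_+\frac{\delta\rho}\epsilon\Big)\right)
\]
calls in total, all with the stepsize $m\delta/\rho$. The constant depends only on $\sigma$.
\end{theorem}

To compare, let $D=|x^*-x^\circ|$, $U=\sum_i|u_i^*-u_i^\circ|$ and
$U_2=(\sum_i|u_i^*-u_i^\circ|^2)^{1/2}$, so that $U\leq\sqrt m\,U_2$. For every constant stepsize, the bound of
\cite[Theorem 4.2]{CM} is of order at least $m^{3/2}(D/\delta+U_2/\rho)$ calls, and so is the bound given by
Halpern's iteration. For convex feasibility with exact projections, the order $mD/\delta$ already follows from
Nesterov's method for smooth minimax problems \cite[Section 2.3]{Ne04}. Theorem~\ref{th:sum} holds for
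arbitrary maximal monotone operators.

The extra factor $\sqrt m$ belongs to the earlier methods themselves and not only to their analysis. Let $V$
be the diagonal of $\HH_0^m$, let $J=(\lambda T+I)^{-1}$ with $\lambda>0$, and let $F=(2P_V-I)(2J-I)$. By an
\emph{averaging method} we mean one that starts from $z_0=(x^\circ+\lambda u_i^\circ)_{i=1}^m$, chooses $z_k$
in the convex hull of $\{z_j,Fz_j:j<k\}$, and after $k$ iterations outputs $(x_1,\dots,x_m)$ in the convex
hull of $\{Jz_j:j<k\}$. Spingarn's splitting method, its relaxations, its ergodic means and Halpern's
iteration are of this form.

\begin{proposition}\label{pr:sep}
Let $m\geq2$ and $D\geq4\delta$. There is an instance of \eqref{eq:sum} in $\R^2$, with $|x^*-x^\circ|=D$ and
$U=0$, on which every averaging method needs more than $\sqrt m\,D/(9\delta)$ iterations to satisfy
\eqref{eq:tcs}.
\end{proposition}

\begin{proof}
Let $\chi\in\,]0,\pi/6]$ satisfy $\sin\chi=2\delta/D$. Let $E_1$ and $E_2$ be the lines spanned by
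$(\cos\chi,\pm\sin\chi)$, and let $E_i=\R^2$ for $i>2$. Take $T_i=\mathcal N_{E_i}$, $x^\circ=(D,0)$, $x^*=0$
and $u_i^\circ=u_i^*=0$. Then $J$ is the orthogonal projection onto $E_1\times\dots\times E_m$. For
$e=z_0/\norm{z_0}$, a direct computation gives $P_VJe=(\cos^2\phi)\,e$, where $\phi\in\,]0,\pi/2[$ and
$\sin^2\phi=2\sin^2\chi/m$. So $F$ acts on the plane spanned by $e$ and $Je$ as a rotation by $2\phi$, and the
angle between $e$ and $Je$ is $\phi$.

Let $k\leq\sqrt m\,D/(9\delta)$. Then $2k\phi\leq k\pi\sin\phi<\pi/3$. Each $z_j$ with $j<k$ is a convex
combination of $z_0,Fz_0,\dots,F^jz_0$. These vectors have norm $\sqrt m\,D$ and make an angle at most $\pi/3$
with $Je$. The output is therefore $tJe$ with $t\geq\sqrt m\,D/2$, and
$|x_1-x_2|=2t\sin\chi\cos\chi/\sqrt m\geq2\delta\cos\chi>\delta$.
\end{proof}

\noindent
{\bf Applications to optimization.} Consider the minimization of $\sum_{i=1}^m(f_i+\varphi_i)$, where $f_i$ is
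convex with an $L_i$-Lipschitz gradient on $\HH_0$ and $\varphi_i$ is proper, closed and convex. Let
$T_i=\nabla f_i+\partial\varphi_i$ satisfy the assumptions above, and let $\sigma>0$. As observed in
\cite[Section 4]{CM}, when $\lambda L_i\leq\sigma^2$ a call can be answered by one forward-backward step:
\begin{gather*}
x=(\lambda\partial\varphi_i+I)^{-1}\big(a+\lambda b-\lambda\nabla f_i(a)\big),\qquad u=b+\frac{a-x}\lambda,\\
\varepsilon=f_i(x)-f_i(a)-\inner{\nabla f_i(a)}{x-a}.
\end{gather*}
Indeed, $u\in\partial_\varepsilon(f_i+\varphi_i)(x)$ and $2\lambda\varepsilon\leq\lambda L_i|x-a|^2$, so
\eqref{eq:calls} holds.

\begin{theorem}[Complexity]\label{th:fb}
A solution of \eqref{eq:tcs} with $u_i\in\partial_{\varepsilon_i}(f_i+\varphi_i)(x_i)$ for all $i$ is found
with
\[
\OO\left(\Big(\sum_{i=1}^m\sqrt{L_i}\Big)^2\frac D\rho
+m\Big(1+\frac D\delta+\frac U\rho+\log_+\frac{\delta\rho}\epsilon\Big)\right)
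\]
individual forward-backward steps.
\end{theorem}

For the parallel forward-backward method of~\cite{CM}, the counterpart of the first term is
$m^2(\max_iL_i)D/\rho$.

\subsection{Proof of Theorems~\ref{th:sum} and~\ref{th:fb}}\label{sec:pfa}

Let $\mu_i=0$ for Theorem~\ref{th:sum} and $\mu_i=\sqrt{L_i}/\sigma$ for Theorem~\ref{th:fb}. Put
\[
\gamma=\max\Big\{\frac1m\sum_{i=1}^m\mu_i,\ \sqrt{\frac\rho{m\delta}}\Big\},\qquad
\gamma_i=\mu_i+\gamma,\qquad\delta'=\frac\rho{2m\gamma}.
\]
Then $\gamma_i\geq\gamma$ and $\sum_i\gamma_i\leq2m\gamma$. The change of variables
$(x_i,u_i,\varepsilon_i)\mapsto(\gamma_ix_i,u_i/\gamma_i,\varepsilon_i)$ preserves maximal monotonicity and
triples. It turns \eqref{eq:calls} with $\lambda=\gamma_i^{-2}$ into \eqref{eq:call}. This stepsize equals
$m\delta/\rho$ in the first case and satisfies $\lambda L_i\leq\sigma^2$ in the second.

Problem \eqref{eq:sum} becomes \eqref{eq:P} with
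\[
V=\{(\gamma_ix)_{i=1}^m:x\in\HH_0\},\qquad V^\perp=\Big\{u:\sum_i\gamma_iu_i=0\Big\},\qquad
d_1\leq R:=2m\gamma D+U/\gamma .
\]
Apply Theorem~\ref{th:main} with tolerances $\delta'$ and $\epsilon$, and return to the original variables. By
\eqref{eq:v} there is $x\in\HH_0$ with $|x_i-x|=|v_i|/\gamma_i\leq\delta'/\gamma\leq\delta/2$ for all $i$, and
$|\sum_iu_i|=|\sum_i\gamma_iv_i|\leq2m\gamma\delta'=\rho$. So \eqref{eq:tcs} holds. The bounds on the number of
calls follow from \eqref{eq:main}, because
\[
\frac R{\delta'}=\frac{4m^2\gamma^2D}\rho+\frac{2mU}\rho
\leq4\Big(\sum_{i=1}^m\mu_i\Big)^2\frac D\rho+\frac{4mD}\delta+\frac{2mU}\rho,
\qquad m\delta'^2\leq\frac{\delta\rho}4 .
\]
Each output block is obtained from answers to calls by repeated convex combinations. The inclusion in
Theorem~\ref{th:fb} thus follows from the last part of Theorem~\ref{th:tf}. \qed

\section{Conclusions}

For Spingarn's problem with $m$ blocks, the optimal number of resolvent evaluations needed by a deterministic
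method to reach residual $\delta$ in every block is of order $m+d_1/\delta$. It is attained with unit stepsizes
under any fixed relative error $\sigma<1$. The same method is optimal for all $\ell_p$-norms of the residual.
We have not shown that the additive term in $\log(1/\epsilon)$ is necessary. We also do not know whether the
optimal number of evaluations can be combined with as few projections onto $V$ as Spingarn's method uses.

\end{document}
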